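\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{{\rm E}}
\def\cals{\mathcal S}\def\calk{\mathcal K}\def\calr{\mathcal R}\def\calf{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{The dynamics of projected functional ARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional time series are usually analyzed through finitely many principal component scores. The scores of a functional moving average form a vector moving average. Aue and Klepsch (2017) left open which dynamics arise for functional ARMA$(p,q)$ processes, and this paper solves that problem. With operators in the Schatten class $\cals_r$, the attainable autocovariances are exactly those whose generating function is meromorphic in the plane with Nevanlinna characteristic satisfying $\int_1^\infty T(t)t^{-pr-1}dt<\infty$. The same analysis gives the minimax rate for estimating the score dynamics under any decay of the singular values. As the number of scores grows, the dynamics collapse: almost every functional ARMA process, invertible or not, is a Markov chain, and a first-order autoregression on its scores predicts optimally in the limit. Finally, no procedure can consistently select the smallest functional ARMA orders, although this becomes possible under a known contraction bound on the autoregressive operators.
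\end{abstract}

\section{Introduction}

Linear models for dependent curves have been studied extensively since the monograph of Bosq \cite{bosq}. In practice the curves are projected onto a few principal directions and a vector model is fitted to the scores. Aue et al.\ \cite{anh} developed this approach for functional autoregressions (FAR). Kokoszka and Reimherr \cite{kr} treated the choice of the FAR order, and Mas and Roche \cite{mr} recently studied minimax FAR prediction. For functional moving averages (FMA), the projections are again moving averages; see Klepsch and Kl\"uppelberg \cite{kk}. Aue and Klepsch \cite{ak} based estimation and order selection on this fact.

Aue and Klepsch \cite{ak} proposed to gain parsimony by passing to functional ARMA (FARMA) models, and named the obstacle: the dynamics of a projected FARMA process were unknown. Klepsch et al.\ \cite{kkw} approximate the projection by a vector ARMA process and give sufficient conditions for the approximation to be exact. K\"uhnert et al.\ \cite{kra} estimate FARMA operators of given orders. Neither paper determines which processes occur as projections.

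The main result of this paper, Theorem \ref{th:main}, determines them. The growth of the autocovariance generating function of a projection is bounded by the counting function of the singular values of the autoregressive operators. Conversely, every meromorphic generating function with positive spectral density belongs to the leading principal scores of an FAR$(p)$ process that attains this bound up to constants. The order $q$ leaves no trace in the resulting class, while $p$ and the Schatten index $r$ enter only through the product $pr$.

Three further results show what this means for the program of \cite{ak}. For almost every FARMA process, one lag becomes sufficient as the dimension of the projection grows (Theorem \ref{th:markov}). For a fixed dimension, ARMA-type fitting attains the minimax rate, which is always faster than the rate $n^{-1}\log n$ associated with geometrically decaying autocovariances (Theorem \ref{th:minimax}). The most parsimonious FARMA orders, however, cannot be found consistently, even from the complete curves (Theorem \ref{th:order}).

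Several ideas are borrowed. The determinant bound in the first half of Theorem \ref{th:main} follows the treatment of resolvents in O.~Nevanlinna \cite{nev}. Augat et al.\ \cite{ams} showed that meromorphic functions are those with a compact realization. The second half of Theorem \ref{th:main} adds the matching bound on the singular values, through a theorem of Miles \cite{miles}, and the realization by principal components, for which stochastic realization theory \cite{lp} is adapted. Theorem \ref{th:markov} rests on the disjointness of operator ranges \cite{fw}. It is related to perfect classification of functional data \cite{dh} and to the autoregressive form of generic singular vector ARMA processes \cite{ad}. The category argument for Theorem \ref{th:order} is in the tradition of \cite{dp,ls}, and Lundborg et al.\ \cite{lsp} prove a related impossibility result for conditional independence tests.

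Section \ref{sec:setting} fixes the notation. Section \ref{sec:dyn} describes the projections, and Section \ref{sec:stat} treats estimation and order selection. Section \ref{sec:concl} concludes. All proofs are given in Section \ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Let $H=L^2[0,1]$, complexified when complex arguments occur. The singular values of a compact operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $A\in\cals_r$ means $\sum_is_i(A)^r<\infty$. The class $\cals_2$ of Hilbert--Schmidt operators, with norm $\|\cdot\|_2$, consists of the integral operators with square integrable kernel. The letter $K$ denotes a finite constant that may change from line to line.

Let $(\varepsilon_j\colon j\in\Z)$ be independent, identically distributed and centered, with $\E\|\varepsilon_0\|^2<\infty$ and covariance operator $C_\varepsilon$. An FARMA$(p,q)$ process is the stationary solution of
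\begin{equation}\label{farma}
X_j=\sum_{i=1}^p\phi_iX_{j-i}+\varepsilon_j+\sum_{i=1}^q\theta_i\varepsilon_{j-i},\qquad j\in\Z,
\end{equation}
with bounded operators $\phi_i$ and $\theta_i$, any of which may vanish. Put $\phi(z)=I-\sum\phi_iz^i$ and $\theta(z)=I+\sum\theta_iz^i$. Causality, meaning that $\phi(z)$ is invertible for $|z|\le1$, is always assumed. Then $X_j=\sum_{\ell\ge0}\psi_\ell\varepsilon_{j-\ell}$ with geometrically decaying $\|\psi_\ell\|$. The process is \emph{invertible} if $\theta(z)$ is invertible for $|z|\le1$, and \emph{regular} if in addition $C_\varepsilon$ is injective. The autoregressive operators are collected in
\[
\Phi=(\phi_1,\dots,\phi_p)\colon H^p\to H.
\]

With $x\otimes y=\langle x,\cdot\rangle y$, the operators $C_h=\E[X_0\otimes X_h]$ satisfy the Yule--Walker equations
\begin{equation}\label{yw}
C_h=\sum_{i=1}^p\phi_iC_{h-i},\qquad h>q.
\end{equation}
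Given $X_1,\dots,X_n$, let $\hat C_h=(n-h)^{-1}\sum_{j=1}^{n-h}X_j\otimes X_{j+h}$ for $0\le h\le n/2$. Set $\hat C_h=0$ for larger $h$, and $\hat C_{-h}=\hat C_h^*$. If $\E\|\varepsilon_0\|^4<\infty$, then
\begin{equation}\label{acf}
\sup_h\E\|\hat C_h-C_h\|_2^2\le K/n.
\end{equation}
This follows from the series for $X_j$ and Minkowski's inequality, since for each $\ell$ the centered variables $\varepsilon_j\otimes\varepsilon_{j+\ell}$ are uncorrelated in $j$.

A \emph{projection} of the process is $Y_j=J^*X_j$, where $J\colon\R^d\to H$ is an isometry. It gives the \emph{first $d$ principal scores} if the columns of $J$ are eigenfunctions of $C_0$ for its $d$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The dynamics of $(Y_j)$ are described by
\[
\Gamma_h=\E[Y_hY_0^\top],\qquad G(z)=\sum_{h\ge0}\Gamma_hz^h,\qquad f(z)=G(z)+G(z)^*-\Gamma_0\quad(|z|=1).
\]
Thus $f$ is $2\pi$ times the spectral density. An autocovariance sequence is called \emph{admissible} if $G$ is holomorphic near the closed unit disc, $f$ is positive definite on the unit circle, and $\Gamma_0$ is diagonal with nonincreasing entries. The last requirement only fixes the coordinates. The principal scores of a regular process have admissible autocovariances, because $f=J^*\phi^{-1}\theta C_\varepsilon(\phi^{-1}\theta)^*J$.

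\section{Dynamics of the projections}\label{sec:dyn}

\subsection{Projections of fixed dimension}

The Nevanlinna characteristic of a meromorphic function $F$ that is finite at the origin is
\[
T(t,F)=\frac1{2\pi}\int_0^{2\pi}\log^+|F(te^{i\omega})|\,d\omega+\sum_\zeta\log^+\frac t{|\zeta|},
\]
where $\zeta$ runs through the poles with multiplicity; see Hayman \cite{hayman}. Let $T_G(t)$ be the sum of the characteristics of the entries of $G$. Its counterpart for the operators is
\[
N_\Phi(t)=\sum_{i\ge1}\log^+\big(t\,s_i(\Phi)\big).
\]

\begin{theorem}\label{th:main}
Let $p\ge1$, $q\ge0$ and $d\ge1$.
\begin{enumerate}
\item[(i)] For every projection of an FARMA$(p,q)$ process with compact $\Phi$, the function $G$ extends meromorphically to $\C$, and
\[
T_G(t)\le d^2N_\Phi(4\sqrt p\,t^p)+O(\log t)\qquad(t\to\infty).
\]
\item[(ii)] Let $(\Gamma_h)$ be admissible and let $G$ extend meromorphically to $\C$. Then there is a regular Gaussian FAR$(p)$ process with compact $\Phi$ and $\lambda_d>\lambda_{d+1}$ whose first $d$ principal scores have autocovariances $(\Gamma_h)$, and for which
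\[
N_\Phi(t^p)\le K\,T_G(Kt)+O(\log t)\qquad(t\to\infty).
\]
If $p=1$ and $\Gamma_0=I$, the process can also be chosen with $\|\phi_1\|<1$.
\end{enumerate}
\end{theorem}

A rational function of degree $m$ has characteristic $m\log t+O(1)$, and an operator of rank $m$ has $N_\Phi(t)=m\log t+O(1)$. The theorem therefore extends to infinite dimensions the correspondence between McMillan degree and state dimension \cite{hd}. Its last sentence shows that the customary assumption $\|\phi_1\|<1$ excludes no dynamics once the scores are standardized. The classification follows.

\begin{cor}\label{cor:class}
Let $p\ge1$, $q\ge0$ and $0<r<\infty$. For a process $(Y_j)$ with admissible autocovariances $(\Gamma_h)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $(\Gamma_h)$ belongs to the first $d$ principal scores of a regular FARMA$(p,q)$ process with all operators in $\cals_r$.
\item[(b)] $(\Gamma_h)$ belongs to some projection of an FARMA$(p,q)$ process with $\Phi\in\cals_r$.
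\item[(c)] $G$ is meromorphic in $\C$ and $\int_1^\infty T_G(t)\,t^{-pr-1}dt<\infty$.
\item[(d)] The process and its standardized Wold innovations $(Z_j)$ satisfy
\[
\sum_{i\ge0}a_iY_{j-i}=\sum_{i\ge0}b_iZ_{j-i},\qquad |a_i|+\|b_i\|\le Kw_1\cdots w_i.
\]
Here the $a_i$ are real, $a_0=1$, $\sum a_iz^i$ has no zero in $|z|\le1$, the $b_i$ are real matrices, and $(w_i)$ is nonnegative and nonincreasing with $\sum w_i^{pr}<\infty$.
\end{enumerate}
If $\cals_r$ is replaced by the finite-rank operators, (a) and (b) hold exactly when $G$ is rational. For compact operators they hold exactly when $G$ is meromorphic in $\C$. For bounded operators they always hold.
\end{cor}

Statement (d) is the time-domain answer to the question in \cite{ak}: the scores obey an ARMA equation of infinite order whose coefficients decay at a prescribed supergeometric speed. As an example, take Bloomfield's \cite{bloom} model $f(z)=|e^{P(z)}|^2$, where $P$ is a real polynomial of degree $k\ge1$. It is not an ARMA model. It describes the first principal score of a regular FARMA$(p,q)$ process with square integrable kernels if and only if $k<2p$.

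\subsection{Projections of increasing dimension}

In this subsection $C_\varepsilon$ is injective and $p+q\ge1$. Let $\tilde X_{j+1}^{(d)}$ be the best linear predictor of $X_{j+1}$ from the first $d$ principal scores of the single curve $X_j$. Say that \emph{one lag suffices} if
\begin{equation}\label{onelag}
\E\|X_{j+1}-\tilde X_{j+1}^{(d)}-\varepsilon_{j+1}\|^2\to0\qquad(d\to\infty).
\end{equation}
In that case no predictor, linear or not, based on the entire past improves on the limit. For a nondegenerate vector process this happens only if it is an autoregression of order one.

Put $\Theta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)\colon H^{p+q}\to H$. Call $\Theta$ \emph{revealing} if for every $y\in H^{p+q}$ there are $x_n\in H$ with
\begin{equation}\label{reveal}
C_\varepsilon^{1/2}x_n\to0\qquad\text{and}\qquad\Theta^*x_n\to y.
\end{equation}
This property is unaffected by multiplying the individual operators by nonzero numbers, so causality can always be arranged by rescaling.

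Simulation studies often draw the operators at random. Let $(e_i)$ and $(e_k')$ be orthonormal bases of $H$ and $H^{p+q}$, let $(\alpha_i)$ and $(\beta_k)$ be positive and square summable, and let the $\gamma_{ik}$ be independent standard normal variables. Define the random Hilbert--Schmidt operator $\Xi$ by $\langle\Xi e'_k,e_i\rangle=\alpha_i\beta_k\gamma_{ik}$.

\begin{theorem}\label{th:markov}\leavevmode
\begin{enumerate}
\item[(i)] If $\Theta$ is revealing, then one lag suffices and $(X_j)$ is a Markov chain. Invertibility is not required.
\item[(ii)] The revealing operators form a dense $G_\delta$ subset of the Hilbert--Schmidt operators from $H^{p+q}$ to $H$.
\item[(iii)] Let $\Theta_0$ be Hilbert--Schmidt. Then $\Theta_0+\Xi$ is almost surely revealing if
\begin{equation}\label{series}
\sum_{i\ge1}\frac{\alpha_i^2}{\langle C_\varepsilon e_i,e_i\rangle+\|\Theta_0^*e_i\|^2}=\infty.
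\end{equation}
If $\sum\alpha_i=\infty$, this condition holds for every $\Theta_0$ and every $C_\varepsilon$.
\item[(iv)] Suppose that $\Theta_0=0$, that the $e_i$ are eigenfunctions of $C_\varepsilon$, and that the series \eqref{series} converges. Then almost surely, for every causal rescaling of $\Xi$, one lag suffices only if $X_j=\psi_1X_{j-1}+\varepsilon_j$.
\end{enumerate}
\end{theorem}

By (iii), a single probability measure vanishes on all translates of the set of non-revealing operators. This is the meaning of ``almost every'' in the sense of prevalence \cite{hsy}. For instance, adding independent Brownian sheets of arbitrarily small amplitude to any square integrable kernels makes them revealing, whatever the innovations. The fast-decay design in \cite[Section 5.1]{ak}, continued to infinitely many basis functions, has $\alpha_i^2=2^{-i}$ and $\langle C_\varepsilon e_i,e_i\rangle=4^{-i}$. Its FMA$(q)$ processes are therefore Markov chains.

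The limiting first-order operator is in general unbounded, so the process is an autoregression in the wide sense of Bosq \cite{bosq07}. The usual FAR(1) estimator nevertheless attains the optimal prediction error. Let $\hat P$ project onto the first $d$ eigenfunctions of $\hat C_0$, and put $\hat\varphi=\hat C_1(\hat P\hat C_0\hat P)^{-1}\hat P$, with the inverse taken on the range of $\hat P$.

\begin{cor}\label{cor:far}
Let $\Theta$ be revealing, $\E\|\varepsilon_0\|^4<\infty$, $d\to\infty$ and $n\lambda_d^2\to\infty$. For an independent copy $(X_j',\varepsilon_j')$ of the process,
\[
\E\big[\|X_1'-\hat\varphi X_0'-\varepsilon_1'\|^2\bigm|X_1,\dots,X_n\big]\overset{p}{\to}0.
\]
\end{cor}

\section{Estimation and order selection}\label{sec:stat}

\subsection{Estimation of the score dynamics}

Fix $p\ge1$, $q\ge0$, an isometry $J$, and positive numbers $1>\rho\ge\sigma_1\ge\sigma_2\ge\cdots$ with $\sigma_i\to0$. Let $\calf$ be the class of Gaussian FARMA$(p,q)$ processes with
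\[
\sum_i\|\phi_i\|\le\rho,\qquad\sum_i\|\theta_i\|\le1,\qquad\tr C_\varepsilon\le1,\qquad s_i(\Phi)\le\sigma_i\quad(i\ge1).
\]
The effective number of parameters turns out to be
\[
m_n=\min\{m\colon\sigma_1\cdots\sigma_m\le1/n\}.
\]
Note that $m_n\to\infty$ and $m_n=o(\log n)$.

Choose $1<t_1<t_0$ with $\rho t_0^p<1$. Let $\calr_k$ be the set of quotients of two real polynomials of degree at most $k$ whose denominator has no zero in $|z|<t_1$. For a power series, $|\cdot|_2$ denotes the Euclidean norm of all its coefficients. Put $\ell_n=\lceil\log^2n\rceil$ and $\tilde G(z)=\sum_{h=0}^{\ell_n}J^*\hat C_hJz^h$. The estimator $\hat G$ replaces each entry $\tilde F$ of $\tilde G$ by a minimizer of
\begin{equation}\label{pen}
|\tilde F-R|_2^2+\kappa k/n\qquad\text{over }R\in\calr_k,\ 1\le k\le\ell_n.
\end{equation}

\begin{theorem}\label{th:minimax}\leavevmode
\begin{enumerate}
\item[(i)] For all large $m$, uniformly over $\calf$, the entries of $G$ can be approximated on the closed unit disc to within $K^m\sigma_1\cdots\sigma_m$ by elements of $\calr_{pm+p+q}$ with a common denominator.
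\item[(ii)] With the infimum taken over all estimators based on the complete curves $X_1,\dots,X_n$,
\[
\inf_{\check G}\sup_{\calf}\E|\check G-G|_2^2\asymp\frac{m_n}n.
\]
The rate is attained by $\hat G$ if $\kappa$ exceeds a constant that does not depend on $(\sigma_i)$.
\end{enumerate}
\end{theorem}

The loss is equivalent to the integrated squared error for the spectral density of the scores. The rate is $\log n/(n\log\log n)$ for polynomially decaying $\sigma_i$, and $\sqrt{\log n}/n$ for geometrically decaying $\sigma_i$. If one only knows that the autocovariances decay geometrically, the rate is $\log n/n$; see \cite{efro}. A moving average needs order $\log n$ to reach the same accuracy, because $\calf$ contains scalar AR(1) processes, whereas order $m_n$ is enough in \eqref{pen}. This measures the gain in parsimony anticipated in \cite{ak}. The upper bound persists, in probability, if $J$ is replaced by a $\sqrt n$-consistent estimator.

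\subsection{Selection of FARMA orders}

The orders of a vector ARMA process can be estimated consistently \cite{hd}. The next theorem shows that this fails for functional processes, and that a known contraction bound restores consistency. For $\rho<1$, call $(p,q)$ \emph{feasible} if the process satisfies \eqref{farma} with $\sum\|\phi_i\|\le\rho$, and put
\[
\hat\Delta(p,q)=\inf_{\sum\|\phi_i\|\le\rho}\ \sum_{h>q}2^{-h}\Big\|\hat C_h-\sum_{i=1}^p\phi_i\hat C_{h-i}\Big\|_2.
\]

\begin{theorem}\label{th:order}\leavevmode
\begin{enumerate}
\item[(i)] Fix an injective $C_\varepsilon$, $q_0\ge2$ and $\alpha\in[0,1)$. Let $\pi_n$ be the rejection probability of a test based on $X_1,\dots,X_n$. Suppose that $\limsup\pi_n\le\alpha$ for every regular Gaussian FARMA$(1,1)$ process with finite-rank operators and innovation covariance $C_\varepsilon$. Then $\liminf\pi_n\le\alpha$ for some regular Gaussian FMA$(q_0)$ process that has Hilbert--Schmidt operators, has innovation covariance $C_\varepsilon$, and satisfies no FARMA$(p,q)$ equation with $q<q_0$.
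\item[(ii)] Let the process be regular with $\E\|\varepsilon_0\|^4<\infty$, and let some pair be feasible. In any fixed enumeration of the pairs, the first one with $\hat\Delta(p,q)\le n^{-1/4}$ equals the first feasible one with probability tending to one.
\end{enumerate}
\end{theorem}

Part (i) rules out a consistent goodness-of-fit test for the FARMA$(1,1)$ model, even when $C_\varepsilon$ is known and the level is required only pointwise. With $\alpha=0$ and $q_0\ge3$, it rules out consistent estimation of the smallest value of $p+q$. The constraint in (ii) is void for $p=0$, so the FMA order considered in \cite{ak} can be estimated without any bound.

\section{Conclusions}\label{sec:concl}

The second-order dynamics of projected FARMA processes have been classified. In fixed dimension they form classes of meromorphic functions, which are larger than the ARMA class but are estimated optimally by rational fitting. In increasing dimension they are, for almost all operators, asymptotically those of a first-order autoregression.

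Some questions remain. The classification under the constraint $\sum\|\phi_i\|<1$ is given only for $p=1$ and standardized scores. No rate is claimed in \eqref{onelag}, so additional lags may still be valuable in finite samples. The minimization in \eqref{pen} is not convex, and its computation has not been addressed.

\section{Proofs}\label{sec:proofs}

Jensen's formula gives the following bound. If $g$ and $a$ are holomorphic near $|z|\le t$ and $a(0)=1$, then
\begin{equation}\label{jensen}
T(t,g/a)\le\frac1{2\pi}\int_0^{2\pi}\log\max\{|g(te^{i\omega})|,|a(te^{i\omega})|\}\,d\omega.
\end{equation}

\begin{lemma}\label{lem:det}
Let $\Phi$ be compact, $t\ge1$ and $2\sqrt p\,t^ps_{m+1}(\Phi)\le1$. Put $M(u)=\prod_{i\le m}(1+2\sqrt p\,u^ps_i(\Phi))$. There is a scalar function $a$ with real Taylor coefficients and $a(0)=1$ such that $a$ and $aG$ are holomorphic near $|z|\le t$, $a(z)\neq0$ wherever $\phi(z)$ is invertible, and
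\[
|a(z)|\le M(u),\qquad\|a(z)G(z)\|\le Ku^{p+q}M(u)\qquad(|z|\le u,\ 1\le u\le t).
\]
The constant depends only on $p$, $q$ and bounds for $\|\Phi\|$ and $\|C_0\|$.
\end{lemma}

\begin{proof}[\bf Proof]
By \eqref{yw}, $\vartheta(z)=\phi(z)\sum_{h\ge0}C_hz^h$ is a polynomial of degree at most $p+q$, and $G=J^*\phi^{-1}\vartheta J$. Let $v(z)x=(zx,\dots,z^px)$, so that $\phi=I-\Phi v$ and $\|v(z)\|\le\sqrt p\,u^p$. Let $\Phi_m$ consist of the first $m$ terms of the singular value decomposition of $\Phi$. Then $R=(I-(\Phi-\Phi_m)v)^{-1}$ is holomorphic near $|z|\le t$ and has norm at most $2$ on this disc. With $W=\Phi_mvR$,
\[
\phi=(I-W)R^{-1},\qquad s_i(W(z))\le2\sqrt p\,u^ps_i(\Phi).
\]
The range of $W(z)$ lies in a fixed space of dimension at most $m$. Hence $a=\det(I-W)$ and, by Cramer's rule, $a(I-W)^{-1}$ are holomorphic.

Fix $z$ and restrict to a finite-dimensional subspace containing the ranges of $W$ and $W^*$. There $|a|$ is the product of the singular values of $I-W$, and $\|a(I-W)^{-1}\|$ is the same product without its smallest factor. Since $s_i(I-W)\le1+s_i(W)$, both are at most $M(u)$. On the orthogonal complement, $I-W$ is the identity. Thus $\|a\phi^{-1}\|\le2M(u)$, which proves the lemma.
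\end{proof}

The next lemma is a weighted companion construction. Let $w_1\ge w_2\ge\dots\to0$, and put $\bar w_i=w_1\cdots w_i$ and $\bar w_0=1$. Let $\calk$ be the Hilbert space of series $u(z)=\sum u_iz^i$, $u_i\in\R^d$, with $\|u\|^2=\sum|u_i|^2/\bar w_i^2<\infty$, where $u_i=0$ if $\bar w_i=0$. Its elements are entire functions.

\begin{lemma}\label{lem:comp}
Let $a$ be a real scalar series with $a(0)=1$, without zeros in $|z|\le1$, and with $ay\in\calk$ for all $y\in\R^d$. Define
\[
Lu=u(0),\qquad(Au)(z)=\frac{u(z)-a(z)u(0)}z.
\]
Then $A$ is compact with spectral radius less than one, $\sum_{h\ge0}(LA^hu)z^h=u(z)/a(z)$, and $s_{i+pd}(A^p)\le w_{\lceil i/d\rceil}^p$ for all $i,p\ge1$.
\end{lemma}

\begin{proof}[\bf Proof]
The operator $A_0u=(u-u(0))/z$ is a direct sum of $d$ weighted shifts with weights $w_i$. The singular values of $A_0^p$ are therefore $w_i\cdots w_{i+p-1}$, each repeated $d$ times. Since $A-A_0$ has rank at most $d$, the difference $A^p-A_0^p$ has rank at most $pd$. This gives compactness and the bound on the singular values. The expansion follows by iterating $u/a=Lu+z(Au)/a$.

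If $Au=\lambda u$ with $u\ne0$ and $\lambda\neq0$, then $(1-\lambda z)u(z)=a(z)u(0)$. Hence $u(0)\ne0$ and $a(1/\lambda)=0$, so $|\lambda|<1$.
\end{proof}

Now let $A$ be any bounded operator with spectral radius less than one, and let $L$ be a bounded map into $\R^d$. Call an operator $U$ on $\R^d$ \emph{proper} if $\Gamma_h=LA^hU$, $h\ge0$, is an autocovariance sequence with $f$ positive definite on the unit circle. For bounded $Q\ge0$ put $\Sigma(Q)=\sum_{i\ge0}A^iQA^{*i}$. Call $Q$ a \emph{solution for $U$} if $\Sigma(Q)L^*=U$. If white noise $(\eta_j)$ has such a covariance, then $\sum_iLA^i\eta_{j-i}$ has autocovariances $LA^h\Sigma(Q)L^*=\Gamma_h$.

\begin{lemma}\label{lem:real}
Let $U$ be proper.
\begin{enumerate}
\item[(i)] There is a solution $BB^*$, with $B$ defined on $\R^d$, such that the $LA^iB$ are the Wold coefficients for standardized innovations. Moreover, $\Sigma(BB^*)\le\Sigma(Q)$ for every solution $Q$.
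\item[(ii)] For bounded $Q_0\ge0$ and small $\delta>0$, the operator $U'=U-\delta\Sigma(Q_0)L^*$ is proper. If $Q'$ is a solution for $U'$, then $\delta Q_0+Q'$ is a solution for $U$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
{\em (i)} Since $f$ and $f^{-1}$ are bounded, a process with these autocovariances satisfies $Y_j=\sum\Psi_iZ_{j-i}$ and $Z_j=\sum\Pi_iY_{j-i}$. Here $(Z_j)$ is standardized white noise, the coefficients are square summable, and $\Psi(z)\Pi(z)=I$. Put $B=\sum_iA^iU\Pi_i^\top$. Then
\[
\Psi_k=\E[Y_kZ_0^\top]=\sum_i\Gamma_{k+i}\Pi_i^\top=LA^kB,\qquad
\Sigma(BB^*)L^*=\sum_{i,k}A^{i+k}U(\Psi_k\Pi_i)^\top=U.
\]

Given a solution $Q$, take independent centered Gaussian families $x\mapsto\eta_j(x)$ with covariance $\langle Qx,x'\rangle$. Put $\xi_j(x)=\sum_i\eta_{j-i}(A^{*i}x)$ and define $Y_j$ by $y^\top Y_j=\xi_j(L^*y)$. This process has autocovariances $\Gamma_h$, and $\E[\xi_0(x)Y_{-h}]=(A^hU)^*x$. Hence $\E[\xi_0(x)Z_{-k}]=(A^kB)^*x$. Bessel's inequality gives $\sum_k|(A^kB)^*x|^2\le\E[\xi_0(x)^2]=\langle\Sigma(Q)x,x\rangle$.

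{\em (ii)} Passing from $U$ to $U'$ subtracts $\delta$ times a bounded spectral density from $f$. The last claim follows by linearity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
{\em (i)} Apply Lemma \ref{lem:det} with $m$ equal to the number of indices with $2\sqrt p\,t^ps_i(\Phi)>1$. Then $\log M(t)\le N_\Phi(4\sqrt p\,t^p)$. Since $t$ is arbitrary, $G$ is meromorphic in $\C$, and \eqref{jensen} applied to each entry gives the bound.

{\em (ii) Step 1: a quotient representation.} Miles \cite{miles} proved that there are absolute constants $K_1,K_2$ such that every nonconstant meromorphic function $F$ is a quotient of two entire functions with characteristics at most $K_1T(K_2t,F)$. For an entire function $g$, also $\log\max_{|z|=t}|g(z)|\le3T(2t,g)$; see \cite[Theorem 1.6]{hayman}.

Apply this to each nonconstant entry of $G$. The finitely many zeros of a denominator in $|z|\le1$ are zeros of the numerator as well, and can be cancelled. Let $\tilde a$ be the product of the resulting denominators, normalized by $\tilde a(0)=1$, and put $a(z)=\tilde a(z)\overline{\tilde a(\bar z)}$. Then $a$ and $g=aG$ are entire with real coefficients, $a$ has no zero in $|z|\le1$, and
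\[
\mu(t)=\max_{|z|=t}\max\{|a(z)|,\|g(z)\|\}\quad\text{satisfies}\quad\log\mu(t)\le KT_G(Kt)+K\quad(t\ge2).
\]

{\em Step 2: the weights.} Put $\bar w_i=\inf_{t\ge1}t^{-i}\mu(2t)/\mu(2)$. This sequence is nonincreasing, $\bar w_0=1$ and $\bar w_i^{1/i}\to0$. Its logarithm is an infimum of affine functions of $i$, hence concave. Thus $w_i=\bar w_i/\bar w_{i-1}$, with $0/0=0$, decreases to zero. For $t\ge1$,
\begin{equation}\label{weights}
\sum_i\log^+(tw_i)=\max_{i\ge0}\log(t^i\bar w_i)\le\log\mu(2t)\le KT_G(Kt)+K.
\end{equation}
By Cauchy's estimate, the $i$th coefficients of $a$ and $g$ have norm at most $\mu(2)2^{-i}\bar w_i$. So Lemma \ref{lem:comp} applies, and $Uy=gy$ satisfies $\Gamma_h=LA^hU$. If $\calk$ has finite dimension, adjoin an infinite-dimensional orthogonal summand on which $A$ and $L$ vanish.

{\em Step 3: the process.} For small $\delta_0>0$, the operator $y\mapsto(g-\delta_0a)y$ is proper and has generating function $G-\delta_0I$. Lemma \ref{lem:real}, with an injective trace-class $Q_0$, provides an injective trace-class solution $Q$ for it. Take independent Gaussian white noises $(\eta_j)$ in $\calk$ and $(\zeta_j)$ in $\R^d$ with covariances $Q$ and $\delta_0I$. Define the stationary processes
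\[
\xi_j=A^p\xi_{j-p}+\eta_j,\qquad Y_j=\sum_{i=1}^pLA^i\xi_{j-i}+L\eta_j+\zeta_j.
\]
Then $Y_j=\zeta_j+\sum_{i\ge0}LA^i\eta_{j-i}$, which has autocovariances $\Gamma_h$. The pair $(Y_j,\xi_j)$ is an FAR$(p)$ process on $\R^d\oplus\calk\cong H$. It is causal, because its autoregressive polynomial is block triangular with diagonal blocks $I$ and $I-z^pA^p$. Its innovation $(L\eta_j+\zeta_j,\eta_j)$ has injective covariance.

{\em Step 4: principal components.} Let $DY_j$ be the linear regression of $\xi_j$ on $Y_j$, and put $X_j=(Y_j,\tau(\xi_j-DY_j))$ with $\tau>0$. This is a bounded invertible change of variables, so $(X_j)$ is a regular FAR$(p)$ process. Its covariance operator is block diagonal with first block $\Gamma_0$. For small $\tau$, the norm of the second block is below the smallest eigenvalue of $\Gamma_0$. Hence $Y_j$ is the vector of the first $d$ principal scores.

Up to the change of variables and a finite-rank term, $\Phi$ consists of $A^p$. Therefore $s_{i+i_0}(\Phi)\le Kw^p_{\lceil i/d\rceil}$ for some $i_0$, and
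\[
N_\Phi(t^p)\le pd\sum_i\log^+(Ktw_i)+O(\log t).
\]
The asserted bound follows from \eqref{weights}.

{\em Step 5: the contraction.} Let $p=1$ and $\Gamma_0=I$, and replace Steps 3 and 4 as follows. Form $U'$ from $U$ as in Lemma \ref{lem:real}(ii), with $Q_0$ injective and trace class. Let $B'B'^*$ be the minimal solution for $U'$. A second application of the lemma, to $U'$ and the identity operator, gives a solution $Q'\ge\delta'I$ for $U'$ with $\delta'>0$. Both $Q=\delta Q_0+B'B'^*$ and $Q_1=\delta Q_0+Q'$ are solutions for $U$, and $\Sigma(Q)\le\Sigma(Q_1)$.

Let $P_0$ be the orthogonal projection onto $\ker L$, and put $V=\Sigma(Q_1)+\tau P_0$ with $\tau>0$ and $\tau\|A\|^2<\delta'$. Then $V$ is boundedly invertible, and
\[
VL^*=U,\qquad V-AVA^*\ge(\delta'-\tau\|A\|^2)I.
\]
Let $\xi_j=A\xi_{j-1}+\eta_j$ with Gaussian noise of covariance $Q$, and put $X_j=V^{-1/2}\xi_j$. The operator $\phi_1=V^{-1/2}AV^{1/2}$ has norm less than one by the last display, and $s_i(\phi_1)\le Ks_i(A)$.

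The map $J=V^{1/2}L^*$ satisfies $J^*J=LU=I$, and $J^*X_j=L\xi_j$ has autocovariances $\Gamma_h$. Finally, $V-\Sigma(Q)\ge\tau P_0$ and $(V-\Sigma(Q))L^*=0$. Thus $C_0=V^{-1/2}\Sigma(Q)V^{-1/2}\le I$, and its eigenspace for the eigenvalue one is exactly the range of $J$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:class}]
Termwise integration gives
\[
\int_0^\infty N_\Phi(t^p)t^{-pr-1}dt=\frac1{pr^2}\sum_is_i(\Phi)^r.
\]
So Theorem \ref{th:main} yields (b)$\Rightarrow$(c)$\Rightarrow$(a), while (a)$\Rightarrow$(b) is trivial.

Under (c), the weights in \eqref{weights} satisfy $\sum w_i^{pr}<\infty$. By Lemmas \ref{lem:comp} and \ref{lem:real}(i), the Wold transfer function is $b(z)/a(z)$, where the columns of $b$ are those of $B$ and lie in $\calk$. This is (d).

Under (d), apply Lemma \ref{lem:comp} with the weights $2w_i$. Let $\xi_j=A\xi_{j-1}+bZ_j'$, with $b(z)=\sum b_iz^i$ and independent standard normal vectors $Z'_j$. This is an FAR(1) process with $A\in\cals_{pr}$, and its projection $L\xi_j$ has autocovariances $\Gamma_h$. Theorem \ref{th:main}(i) gives (c).

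The compact case is Theorem \ref{th:main} itself. The finite-rank case follows because $T(t,F)=O(\log t)$ characterizes rational functions and $N_\Phi(t)=O(\log t)$ characterizes finite rank. For bounded operators, take $a=1$ and constant weights $w_i=w<1$ so close to one that the columns of $G$ lie in $\calk$. Then $\|A\|=w$ and $\Gamma_h=LA^hU$ with $Uy=Gy$, so Steps 3 and 4 produce the required process.

It remains to verify the example, whose Wold transfer function is $e^P$. If (d) holds, then $|a|$ and $|b|$ are at most $K\exp\sum_i\log^+(2tw_i)$ on $|z|=t$. Since $T(t,e^P)\asymp t^k$, inequality \eqref{jensen} forces $k<pr$. Conversely, Cauchy's estimate bounds the $i$th coefficient of $e^P$ by $(K/i)^{i/k}$. For $k<pr$, (d) therefore holds with $a=1$ and $w_i=(K/i)^{1/k}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:markov}]
Let $\mathcal H_j$ be the closure in $L^2$ of $\{\langle X_j,x\rangle\colon x\in H\}$. The spans of the first $d$ scores increase to a dense subspace of $\mathcal H_j$, and the coordinates of $\varepsilon_{j+1}$ are orthogonal to $\mathcal H_j$. By dominated convergence over an orthonormal basis, \eqref{onelag} holds if and only if every coordinate of $X_{j+1}-\varepsilon_{j+1}$ lies in $\mathcal H_j$.

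{\em (i)} Put $S_j=(X_j,\dots,X_{j-p+1},\varepsilon_j,\dots,\varepsilon_{j-q+1})$, so that $X_j=\varepsilon_j+\Theta S_{j-1}$. For $x_n$ as in \eqref{reveal},
\[
\langle X_j,x_n\rangle=\langle\varepsilon_j,x_n\rangle+\langle S_{j-1},\Theta^*x_n\rangle\to\langle S_{j-1},y\rangle\quad\text{in }L^2.
\]
Thus $\mathcal H_j$ contains the coordinates of $S_{j-1}$. It then contains those of $\varepsilon_j=X_j-\Theta S_{j-1}$, of $S_j$, and of $\Theta S_j=X_{j+1}-\varepsilon_{j+1}$. In particular, $X_{j+1}$ is almost surely a function of $X_j$ plus a term independent of the past. This is the Markov property.

{\em (ii)} The vectors $y$ for which \eqref{reveal} can be achieved form a closed subspace. Hence the revealing operators are the intersection, over $k,l\ge1$, of the open sets
\[
\{\Theta\colon\|C_\varepsilon^{1/2}x\|+\|\Theta^*x-e_k'\|<1/l\text{ for some }x\}.
\]
Each of these sets is dense. Given $\Theta$ and $\delta>0$, put $\Theta'=\Theta+\delta\,e'_k\otimes e_i$ and $x=e_i/\delta$. Then $\|\Theta'-\Theta\|_2=\delta$ and $\Theta'^*x-e'_k=\Theta^*x$. Both $\Theta^*x$ and $C_\varepsilon^{1/2}x$ tend to zero as $i\to\infty$, by compactness. Baire's theorem completes the proof.

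{\em (iii)} Let $r_i^2$ be the denominator in \eqref{series}. Put $c_i=\alpha_i^2/(\alpha_i^2+r_i^2)$ and $\Lambda_n=\sum_{i\le n}c_i$, so that $\Lambda_n\to\infty$. For fixed $k$ let
\[
x_n=\frac1{\Lambda_n}\sum_{i\le n}\frac{c_i\gamma_{ik}}{\alpha_i}\,e_i.
\]
The $l$th coordinate of $\Xi^*x_n$ is $\beta_l\Lambda_n^{-1}\sum_{i\le n}c_i\gamma_{ik}\gamma_{il}$. Independence gives
\[
\E\|C_\varepsilon^{1/2}x_n\|^2+\E\|\Theta_0^*x_n\|^2=\frac1{\Lambda_n^2}\sum_{i\le n}\frac{c_i^2r_i^2}{\alpha_i^2}\le\frac1{\Lambda_n},\qquad
\E\|\Xi^*x_n-\beta_ke_k'\|^2\le\frac{2\sum_l\beta_l^2}{\Lambda_n}.
\]
So \eqref{reveal} holds almost surely along a subsequence, with $y=\beta_ke'_k$, for every $k$. For the last claim, note that $\sum r_i^2<\infty$ and $(\sum\alpha_i)^2\le\sum r_i^2\cdot\sum\alpha_i^2/r_i^2$.

{\em (iv)} Here $\E\|C_\varepsilon^{-1/2}\Xi\|_2^2<\infty$. Almost surely, each $\phi_i$ and $\theta_i$ is therefore $C_\varepsilon^{1/2}$ times a bounded operator. The recursion $\psi_\ell=\theta_\ell+\sum_i\phi_i\psi_{\ell-i}$ gives $\psi_\ell=C_\varepsilon^{1/2}D_\ell$ with bounded $D_\ell$ for $\ell\ge1$.

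Suppose one lag suffices. For $y\in H$ choose $x_n$ with $\langle X_0,x_n\rangle\to\langle X_1-\varepsilon_1,y\rangle$ in $L^2$. Comparing the contributions of $\varepsilon_{-\ell}$ shows that
\[
C_\varepsilon^{1/2}\psi_\ell^*x_n\to C_\varepsilon^{1/2}\psi_{\ell+1}^*y,\qquad\ell\ge0.
\]
The case $\ell=0$ implies $\psi_\ell^*x_n=D_\ell^*C_\varepsilon^{1/2}x_n\to\psi_\ell^*\psi_1^*y$ for $\ell\ge1$. Since $C_\varepsilon$ is injective, $\psi_{\ell+1}=\psi_1\psi_\ell$ for all $\ell$, as claimed.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:far}]
On the range of $\hat P$, put $V=\hat PC_0\hat P$ and $\hat V=\hat P\hat C_0\hat P$. By \eqref{acf} and Weyl's inequality, with probability tending to one both are at least $\lambda_d/2$, and $V\le2\hat V$. The population regression on this range is $\varphi_0=C_1V^{-1}\hat P$. Since $\varphi_0V\varphi_0^*\le C_0$, its norm is $O_p(\lambda_d^{-1/2})$. The identity
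\[
\hat\varphi-\varphi_0=\big[(\hat C_1-C_1)\hat P-\varphi_0(\hat V-V)\big]\hat V^{-1}\hat P
\]
then gives $\|(\hat\varphi-\varphi_0)C_0^{1/2}\|_2=O_p(n^{-1/2}\lambda_d^{-1})=o_p(1)$.

Let $\nu$ be the $L^2$ norm conditional on the sample, and let $\delta>0$. By \eqref{onelag}, some bounded $D$ satisfies $\nu(X_1'-\varepsilon_1'-DX_0')<\delta$. The optimality of $\varphi_0$ yields
\[
\nu(X_1'-\varepsilon_1'-\varphi_0X_0')\le\nu(X_1'-\varepsilon_1'-D\hat PX_0')\le\delta+\|D\|\big(\tr(I-\hat P)C_0\big)^{1/2}.
\]
As $\hat P$ maximizes $\tr P\hat C_0$ over projections of rank $d$, the last trace is at most $\sum_{i>d}\lambda_i+2\sqrt d\,\|\hat C_0-C_0\|_2$. This is $o_p(1)$, because $d\le\tr C_0/\lambda_d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:minimax}]
Uniformly over $\calf$, the functions $\phi^{-1}$ and $G$ are bounded on $|z|\le t_0$, and $\|f\|\le4(1-\rho)^{-2}$.

{\em (i)} Define $t$ by $2\sqrt p\,t^p\sigma_m=1$, so that $t\ge2t_0$ for large $m$. Lemma \ref{lem:det} applies, with
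\[
M(t)\le K^mt^{pm}\sigma_1\cdots\sigma_m,\qquad M(t_0)\le K^m.
\]
The function $a$ has no zero in $|z|\le t_0$. Harnack's inequality for $\log M(t_0)-\log|a|$ gives $|a|\ge K^{-m}$ on $|z|\le t_1$.

Let $a_*$ and $g_*$ be the Taylor polynomials of degree $pm+p+q$ of $a$ and $g=aG$. By Cauchy's estimate on $|z|=t$, they differ from $a$ and $g$ by at most $K^m\sigma_1\cdots\sigma_m$ on $|z|\le t_1$. Since $(\sigma_1\cdots\sigma_m)^{1/m}\to0$, it follows that $|a_*|\ge|a|/2$ there for large $m$. The claim follows from $G-g_*/a_*=(G(a_*-a)+g-g_*)/a_*$.

{\em (ii) Upper bound.} First, the unit ball of $(\calr_k,|\cdot|_2)$ has, for $0<\delta\le1$, a $\delta$-net of logarithmic cardinality at most
\begin{equation}\label{entropy}
Kk\log^2(2/\delta).
\end{equation}
To see this, normalize the denominators by $v(0)=1$. The $i$th Taylor coefficient of $\log v$ is at most $kt_1^{-i}$ in modulus. Discretizing the first $K\log(2k/\delta)$ coefficients gives a net of denominators with logarithmic cardinality at most $K\log^2(2k/\delta)$, such that each $v$ has a neighbor $v'$ with $|\log v-\log v'|\le\delta/4$ on the unit circle. Then $|u/v-u/v'|_2\le\frac\delta2|u/v|_2$. For fixed $v'$, the quotients $u/v'$ form a linear space of dimension $k+1$. This proves \eqref{entropy}.

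Fix an entry $F$ of $G$, with corresponding entries $\tilde F$ and $\hat F$, and put $\chi=\tilde F-\E\tilde F$. For a series $R$, the inner product $\langle\chi,R\rangle$ of the coefficients is a centered quadratic form in a Gaussian vector whose covariance has bounded norm. Its matrix has Frobenius norm at most $K|R|_2/\sqrt n$ and operator norm at most $K\sqrt{\ell_n}|R|_2/n$. The Hanson--Wright inequality \cite{rv} gives
\[
\Pr\Big(\sqrt n|\langle\chi,R\rangle|>K|R|_2\big(\sqrt x+x\sqrt{\ell_n/n}\big)\Big)\le2e^{-x}.
\]
Let $V_k$ be the supremum of $\sqrt n|\langle\chi,R\rangle|$ over the unit ball of $\calr_k$. Chain along the nets \eqref{entropy} with $\delta=2^{-i}$, using $Kki^2+x$ in place of $x$ at level $i$. With probability at least $1-e^{-k-x}$,
\[
V_k\le K\big(\sqrt{k+x}+(k+x)\sqrt{\ell_n/n}\big).
\]
A union bound and integration in $x$ show that $V_k^2\le K_0k+V_*$ for all $k\le2\ell_n$, where $V_*\ge0$ and $\E V_*\le K$. These constants do not involve $(\sigma_i)$.

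Let $R\in\calr_k$ be the approximant from (i) with $m=m_n$, so that $k=pm_n+p+q\le\ell_n$. Since $K^{m_n}=n^{o(1)}$ and $|\E\tilde F-F|_2\le Kt_0^{-\ell_n}$, both $|F-R|_2$ and $|\E\tilde F-R|_2$ are at most $n^{-1/2}$ for large $n$. Let $\hat k$ be the selected degree and $\Delta=\hat F-R\in\calr_{k+\hat k}$. Comparing the values of \eqref{pen} at $\hat F$ and $R$ gives
\[
|\Delta|_2^2+\frac{\kappa\hat k}n\le2\langle\tilde F-R,\Delta\rangle+\frac{\kappa k}n
\le\frac12|\Delta|_2^2+4|\E\tilde F-R|_2^2+\frac{4V_{k+\hat k}^2+\kappa k}n.
\]
For fixed $\kappa\ge4K_0$, this yields $\E|\Delta|_2^2\le Kk/n$, which is the upper bound.

If $J$ is replaced by an isometry $\hat J$, then $\tilde F$ changes by at most $2\|\hat J-J\|(\sum_{h\le\ell_n}\|\hat C_h\|^2)^{1/2}$ in norm. By \eqref{acf} this is $O_p(n^{-1/2})$, and it adds $O_p(1/n)$ to the last display.

{\em Lower bound.} Let $m+1=\lfloor m_n/4\rfloor$. Monotonicity of $(\sigma_i)$ and the definition of $m_n$ give $\sigma_1\cdots\sigma_{m+1}\ge n^{-1/3}$ for large $n$. For $c_1,\dots,c_m\in\{\pm c/\sqrt n\}$ with a small constant $c>0$, consider the scalar autoregression
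\[
y_j=\sum_{i=1}^mc_iy_{j-1-i}+\zeta_j
\]
with standard normal noise. Put $w_i=\sigma_i/2$ and $X_j=\sum_{i=0}^m\bar w_iy_{j-i}u_i$, where $u_0,\dots,u_m$ are orthonormal and $u_0$ is the first column of $J$.

This is an FAR(1) process. Its operator has rank at most $m+1$ and is the sum of a shift with weights $w_1,\dots,w_m$ and a rank-one operator of norm at most $c\sqrt{m/n}/\bar w_m$. Since $2^m=n^{o(1)}$, this norm is at most $\sigma_{m+1}/2$ for large $n$. Hence $s_i(\phi_1)\le\sigma_i$ for all $i$, and the process lies in $\calf$.

The curves $X_1,\dots,X_n$ are a fixed function of $y_{1-m},\dots,y_n$. The functions $f(z)=|1-\sum c_iz^{i+1}|^{-2}$ lie between $1/2$ and $2$, and changing one sign alters $f$ by at most $Kc/\sqrt n$. The Kullback--Leibler divergence between the two sample laws is therefore at most $Kc^2$. Moreover, $\E[y_{i+1}y_0]=c_i+O(m^2/n)$. For small $c$, the sign of any estimator of this autocovariance thus differs from that of $c_i$ with probability at least $1/4$, averaged over the signs. Each such error costs at least $c^2/(4n)$. Summing over $i$, as in Assouad's lemma, gives the lower bound $c^2m/(16n)$.
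\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:order}]
{\em (i)} Let $\mathcal D$ be the set of $D=(D_1,\dots,D_{q_0})\in\cals_2^{q_0}$ with $\|C_\varepsilon^{1/2}\|\sum\|D_\ell\|_2<1/2$. It is open in a Hilbert space, hence a Baire space. Each $D$ defines a regular Gaussian FMA$(q_0)$ process through $\theta_\ell=C_\varepsilon^{1/2}D_\ell$. Three facts are needed.

First, $\pi_n$ is continuous on $\mathcal D$. The covariance of the sample is $\mathbf C^{1/2}V_D\mathbf C^{1/2}$, where $\mathbf C=\mathrm{diag}(C_\varepsilon,\dots,C_\varepsilon)$ and $V_D$ is the block Toeplitz operator with symbol
\[
\Big(I+\sum_\ell D_\ell C_\varepsilon^{1/2}z^\ell\Big)\Big(I+\sum_\ell D_\ell C_\varepsilon^{1/2}z^\ell\Big)^*.
\]
Thus $I/4\le V_D\le9I/4$, and $\|V_D-V_{D'}\|_2\to0$ as $D'\to D$. The Kullback--Leibler divergence between the two Gaussian laws is $\frac12\sum_i(\mu_i-1-\log\mu_i)\le K\|V_D-V_{D'}\|_2^2$, where the $\mu_i$ are the eigenvalues of $V_{D'}^{-1/2}V_DV_{D'}^{-1/2}$. Pinsker's inequality gives the continuity.

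Second, the regular FARMA$(1,1)$ processes with finite-rank operators are dense in $\mathcal D$. Let $P_m$ project onto the span $H_m$ of $e_1,\dots,e_m$. Every $D$ is a limit of tuples
\[
D'_\ell=P_mD_\ell P_m+\delta\sum_{i=1}^me_i\otimes e_{\ell m+i},\qquad\delta>0.
\]
For such a tuple the $\theta_\ell$ vanish on $H_m^\perp$, and the map $(x_\ell)\mapsto\sum_\ell\theta_\ell x_\ell$ is injective on $H_m^{q_0}$. One may therefore define $\phi_1$ on its range by $\phi_1\theta_\ell=\theta_{\ell+1}$, with $\theta_{q_0+1}=0$, and as zero on the orthogonal complement. This operator is nilpotent and has finite rank, and
\[
(I-z\phi_1)\theta(z)=I+z(\theta_1-\phi_1).
\]
Both factors on the left are invertible for $|z|\le1$. So the process is a regular FARMA$(1,1)$ process.

Third, the tuples for which $D_{q_0}$ has dense range contain a dense $G_\delta$ set. Indeed, the condition that $e_k$ is at distance less than $1/l$ from the range is open, and it is achieved by adding $\delta\,e_i\otimes e_k$ with $i$ large. For such tuples $C_{q_0}=C_\varepsilon^{1/2}D_{q_0}C_\varepsilon$ has dense range, while $C_h=0$ for $h>q_0$. If \eqref{yw} held with $q<q_0$, the cases $h=q_0+p,\dots,q_0+1$ would give in turn $\phi_p=\dots=\phi_1=0$. The case $h=q_0$ would then give $C_{q_0}=0$, a contradiction.

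By the first two facts, the sets $\bigcup_{n\ge k}\{D\colon\pi_n<\alpha+1/k\}$, $k\ge1$, are open and dense. By Baire's theorem, their intersection meets the $G_\delta$ set of the third fact. Any common point has the required properties.

{\em (ii)} Define $\Delta(p,q)$ like $\hat\Delta(p,q)$, with $C_h$ in place of $\hat C_h$. By \eqref{acf}, $\hat\Delta(p,q)=\Delta(p,q)+O_p(n^{-1/2})$ for each pair. It suffices to show that $\Delta(p,q)=0$ exactly for the feasible pairs. One direction is \eqref{yw}.

For the other, the constraint set is compact and the criterion is lower semicontinuous in the weak operator topology. So $\Delta(p,q)=0$ gives a solution of \eqref{yw} with $\sum\|\phi_i\|\le\rho$. Then $X_j-\sum\phi_iX_{j-i}$ is uncorrelated with $X_{j-h}$ for all $h>q$, and by invertibility also with $\varepsilon_{j-h}$. Since $C_\varepsilon$ has dense range, its moving average coefficients vanish beyond lag $q$. Hence $(p,q)$ is feasible.
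\end{proof}

\end{document}
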